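# Recombined FAST: When Independent Uncertainty Makes an Additive Sample Size Nearly Lossless

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a chance-constrained problem with $d$ variables and violation level $\epsilon$, the scenario approach uses order $d/\epsilon$ observations. The FAST algorithm uses order $d+1/\epsilon$, but has no a priori guarantee on its cost. We show that an additive sample size can give a nearly optimal cost when the uncertainty consists of independent sources with unknown distributions, and observations are recombined source by source.

Let the cost be Lipschitz in the decision on a bounded domain. Suppose that at each point at most $r$ sources can individually raise it by more than $a$, and that such sources are scalar and enter, for example, monotonically or convexly. Then $d+(r+1)/\epsilon$ observations, up to logarithmic factors, give a feasible solution within $O(a\ln(1/\epsilon))$ of the chance-constrained optimum at a slightly smaller violation level. Lower bounds show that both independence and recombination are needed. For arbitrary convex constraints with finite-valued independent sources and a robustly feasible ball, we identify the quantity that governs the sample size. The results concern observations, not running time.

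*Subject classifications:* stochastic programming; chance constraints; scenario approach; sample complexity.

## 1. Introduction

Let $f(x,\delta)$ be a cost that is convex in a decision $x$, which ranges over a compact convex set $\mathcal X\subset\mathbb R^d$. The uncertainty $\delta$ has an unknown distribution $P$. We study the problem

$$l^*(\epsilon)=\min_{x\in\mathcal X,\;l\in\mathbb R}\ l\qquad\text{subject to:}\quad P\{f(x,\delta)>l\}\le\epsilon. \tag{1}$$

Given independent observations $\delta^{(1)},\dots,\delta^{(N)}$, the scenario approach solves

$$\min_{x\in\mathcal X,\;l\in\mathbb R}\ l\qquad\text{subject to:}\quad f(x,\delta^{(j)})\le l,\quad j=1,\dots,N. \tag{2}$$

Its solution is feasible for (1) once $N$ is of order $d/\epsilon$ (Campi and Garatti 2008).

Carè, Garatti and Campi (2014) replaced this product by a sum. Their algorithm, FAST, selects $x$ from $O(d)$ observations and then raises $l$ using $O(1/\epsilon)$ more, a step they call detuning. They proved feasibility and reported that the loss in cost is often small in experiments. The question left open is whether, and when, so few observations can produce a provably good decision.

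Without further structure they cannot (Theorem 3). This paper answers the question for $\delta=(\delta_1,\dots,\delta_m)$ with independent components, which we call *sources*. No parametric form is assumed for the sources, the cost need not be separable, and $m$ enters only through logarithms.

- If few sources are individually critical, an additive sample size estimates the extreme cost quantiles of all decisions at once. It therefore yields a nearly optimal decision (Theorems 1 and 2).
- The resulting trade-off between observations and cost is optimal up to logarithms, in the parameter range of Theorem 3. Any method that sees only the functions $f(\cdot,\delta^{(j)})$, including FAST, needs order $d/\epsilon$ observations on the same class.
- For general convex constraints and finite-valued sources, about $1/\tau$ observations suffice to compete with every design that stays feasible when about $d$ values each gain probability $\tau$ (Theorems 4 and 5). This rule accounts for both $d/\epsilon$ and $d+1/\epsilon$.

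### 1.1. The Idea Behind Recombination

Write the observations as the rows of an $N\times m$ table. Choosing one entry from each column gives a *recombined scenario*. There are $N^m$ of them, and they reach events far rarer than $1/N$.

The difficulty is to trust them for exponentially many decisions. Suppose one source has a harmful tail of probability $\epsilon$. The table misses it with probability about $e^{-N\epsilon}$. Even an optimal bound for one decision, followed by a union bound, therefore requires $N\gtrsim d/\epsilon$.

Such accidents, however, are shared by all decisions. We replace the true marginals by the empirical ones, one at a time, and split each resulting change in two. The moderate parts form a martingale, which concentrates well enough for a union bound when $N$ is about $d$. The large parts are controlled on a single event that does not depend on the decision. The two requirements on $N$ then add.

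### 1.2. Structure of the Paper

Section 2 fixes notation and recalls earlier results. Section 3 presents the algorithm for (1), its guarantees and the lower bounds. General convex constraints are treated in §4. An example follows in §5, and §6 contains the proofs.

## 2. Background Material

Let $\Delta=\Delta_1\times\dots\times\Delta_m$ be the uncertainty set, and let $P_i$ be the marginals of $P$. Write $\hat P_i$ for the empirical distribution of column $i$, and $\hat P=\bigotimes_i\hat P_i$ for the distribution of a recombined scenario. The vector $\delta^{i\to y}$ is $\delta$ with its $i$th component replaced by $y$. We write $Q(h)=\int h\,dQ$, and we assume measurability throughout.

**Definition 1 (Quantiles).** Let $q_\epsilon(x)=\min\{l:P\{f(x,\delta)>l\}\le\epsilon\}$, and define $\hat q_\epsilon(x)$ in the same way from $\hat P$.

Thus $l^*(\epsilon)=\min_xq_\epsilon(x)$. The value $l^*(0)$ is the almost-sure robust optimum, possibly $+\infty$.

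When (2) has a unique solution, Campi and Garatti (2008) prove that this solution is infeasible for (1) with probability at most

$$\sum_{j=0}^d\binom Nj\epsilon^j(1-\epsilon)^{N-j}. \tag{3}$$

Making (3) small requires $N$ of order $d/\epsilon$.

Below, $C$ and $c_0$ denote large and small positive universal constants. The notation $\tilde O$ hides logarithmic factors in all parameters, with the relative tolerance $\eta$ held fixed. We put

$$L=\ln(e/\epsilon),\qquad \Lambda=\ln(em).$$

## 3. Recombined FAST

Throughout this section, $\mathcal X$ lies in a ball of radius $R$, in a norm for which every $f(\cdot,\delta)$ is 1-Lipschitz.

**Assumption 1.** The sources are independent: $P=\bigotimes_iP_i$.

**Definition 2 (Critical Source).** Fix $a\ge0$. Source $i$ is *critical* at $(x,\delta)$ if $f(x,\delta^{i\to y})>f(x,\delta)+a$ for some $y\in\Delta_i$.

**Assumption 2.** At every $(x,\delta)$, at most $r$ sources are critical. If source $i$ is critical somewhere, then $\Delta_i\subseteq\mathbb R$ and every set $\{y:f(x,\delta^{i\to y})>l\}$ is a union of at most $s$ intervals of $\Delta_i$.

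The critical sources may change with both $x$ and $\delta$, and their effect may be unbounded. Monotone or concave dependence gives $s=1$, and convex dependence gives $s=2$. A source that is never critical may take values in any space.

### 3.1. The Algorithm

- **INPUT:** $\epsilon\in(0,1/2)$, $\beta\in(0,1)$, $\eta\in(0,1/8]$, and an integer $N_1$. Put $\epsilon'=(1-3\eta)\epsilon$.

1. Form $\hat P$ from $N_1$ observations.
2. (Design) Find $(x_1,l_1)$ with $\hat P\{f(x_1,\delta)>l_1\}\le\epsilon'$. Call this step *exact* if $l_1$ is as small as possible.
3. (Detuning) Take $N_2=\lceil2\ln(1/\beta)/(\eta^2\epsilon)\rceil$ new observations. Let $l_2$ be the smallest number exceeded by at most $(1-\eta)\epsilon N_2$ of their costs at $x_1$.

- **OUTPUT:** $(x_1,l_2)$.

### 3.2. Theoretical Results

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $\epsilon\in(0,1/2)$, $\eta,\beta\in(0,1)$, $\zeta>0$ and an integer $k\ge0$. Put $\Gamma=ka+\zeta$. Suppose that*

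$$N\ge\frac{CL\Lambda}{\eta^2}\left[\frac{d\ln(2+R/\zeta)+\ln(2/\beta)}{(\eta\epsilon)^{1/(k+1)}}+\frac{rs\Lambda}{\epsilon}\ln\frac{2mN}{\beta}\right]. \tag{4}$$

*Then, with probability at least $1-\beta$,*

$$q_{(1+\eta)\epsilon}(x)-\Gamma\le\hat q_\epsilon(x)\le q_{(1-\eta)\epsilon}(x)+\Gamma\qquad\text{for all }x\in\mathcal X. \tag{5}$$

For $k=\lceil\ln(1/(\eta\epsilon))\rceil$, the first denominator in the brackets is at least $1/e$. Condition (4) then reads $N=\tilde O(d+rs/\epsilon)$.

**Theorem 2.** *For every $P$, even with dependent sources, the output $(x_1,l_2)$ is feasible for (1) with probability at least $1-\beta$.*

*Suppose also that Assumptions 1 and 2 hold and that $N_1$ satisfies (4) at level $\epsilon'$. Then, with probability at least $1-2\beta$, we have $l_2\le l_1+\Gamma$ and, if the design step is exact,*

$$l_2\le\min\big\{l^*((1-4\eta)\epsilon)+2\Gamma,\ \ l^*(0)+\Gamma\big\}. \tag{6}$$

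**Corollary 1.** *Let the sources be independent and real, each with the $s$-interval property of Assumption 2. Suppose that, for all $(x,\delta)$,*

$$\sum_i\Big(\sup_yf(x,\delta^{i\to y})-f(x,\delta)\Big)^2\le\sigma^2. \tag{7}$$

*For any $\gamma\in(0,1]$, the algorithm with exact design and $\tilde O(d+s/(\gamma^2\epsilon))$ observations returns, with probability at least $1-3\beta$, a feasible solution of cost at most $l^*((1-4\eta)\epsilon)+\gamma\sigma$.*

To see this, take $k$ as above, $a=\gamma\sigma/(4k)$ and $\zeta=\gamma\sigma/4$. By (7), at most $16k^2/\gamma^2$ sources are critical at any point.

Condition (7) is weaker than the usual bounded-differences condition. It also holds, with $s=1$, for every cost that is concave and $\sigma$-Lipschitz in the Euclidean norm on $[0,1]^m$. Second-stage values with uncertain prices and bounded recourse are of this kind.

**Theorem 3.** *Let $\epsilon\le1/16$ and $d\ge2$. In each case below, for every algorithm using $N$ observations, there is a problem with $l^*(0)=0$ and $R\le2G$ on which the returned decision has $q_\epsilon(x)\ge G$ with probability at least $1/8$.*

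*(a) Assumptions 1 and 2 hold with $r=0$ and $a>0$, and $G=(k+\frac12)a$. Here $\epsilon\le2^{-k-1}$, $d\ge16(k+1)^3$, and $N\le c_0\,d\,\epsilon^{-1/(k+1)}/(k+1)^4$.*

*(b) Assumptions 1 and 2 hold with $a=0$ and prescribed integers $r,s\ge1$. Here $G>0$ is arbitrary and $N\le c_0\min\{d,rs\}/\epsilon$.*

*(c) Assumption 2 holds with $r=0$, but the sources may be dependent. Here $a,G>0$ are arbitrary and $N\le c_0d/\epsilon$.*

*(d) Assumptions 1 and 2 hold with $r=0$, but the algorithm sees $f$ only through the functions $f(\cdot,\delta^{(j)})$. Here $a,G>0$ are arbitrary and $N\le c_0d/\epsilon$.*

*In (c) and (d), $m$ is polynomial in $1+dG/(a\epsilon)$.*

### 3.3. Discussion

**The optimal trade-off.** Consider a tolerance strictly between $ka$ and $(k+\frac12)a$ over $l^*(0)$, in the range of Theorem 3(a). Up to logarithmic factors, the optimal number of design observations is

$$d\,\epsilon^{-1/(k+1)}+\frac{\min\{d,rs\}}{\epsilon}.$$

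Theorem 1 gives the upper bound when $rs\le d$, and program (2) gives it otherwise. Accepting a loss of slightly more than $a$ already turns the first term from $d/\epsilon$ into $d/\sqrt\epsilon$.

**A convex implementation.** Exact design is a chance-constrained problem with a known distribution, and may be computationally hard. One can instead solve (2) on $N'$ scenarios drawn from $\hat P$, with $N'$ chosen from (3) at level $\epsilon'$. These scenarios require no further observations, and the solution qualifies for step 2 with probability at least $1-\beta$.

Under Assumption 1, each recombined scenario has unconditional distribution $P$. A union bound therefore gives $l_1\le l^*(\beta/N')$ with probability at least $1-\beta$, just as it would for $N'$ real observations. The final cost is at most $l_1+\Gamma$.

**A comparison with earlier work.** Hong, Huang and Lam (2021) also separate design from calibration to obtain dimension-free feasibility. Nemirovski and Shapiro (2006) and Bertsimas, Gupta and Kallus (2018) use independence to build safe approximations for structured constraints. Choi et al. (2026) reduce the exponent of $1/\epsilon$ under asymptotic tail assumptions, with a bound that remains multiplicative in $d$.

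The measure $\hat P$ is classical; see Kuntz, Crucinio and Johansen (2022) and Holzman, Moran and Shlimovich (2026). The closest optimization results are those of Guo et al. (2021). They obtain absolute error $t$ from $\tilde O(m/t^2)$ observations, for alphabets of bounded size or strongly monotone problems. Theorem 1 instead has relative error in the probability and is logarithmic in $m$. Huang, Lam and Liu (2024) show, for i.i.d. sums, that rare events caused by one large jump need far more data than those caused by many small shifts.

Several proof devices are borrowed. Replacing marginals one at a time is a hybrid argument, as in Cai and Daskalakis (2017). Explaining a deviation by a few planted values is familiar from Kim and Vu (2000) and Harel, Mousset and Samotij (2022). The lower bounds adapt the rare-point construction of Ehrenfeucht et al. (1989).

## 4. A More General Set-Up

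We now drop Assumption 2. Given a convex set $\mathcal S\subset\mathbb R^d$ and convex sets $\mathcal Z_\delta$ that depend arbitrarily on $\delta$, consider

$$\min_{z\in\mathcal S}\ c^Tz\qquad\text{subject to:}\quad V(z):=P\{z\notin\mathcal Z_\delta\}\le\epsilon .$$

**Assumption 3.** The sets $\Delta_i$ are finite and known, with $D=\sum_i|\Delta_i|$. A point $\bar z\in\mathcal S$ and radii $0<\rho\le R$ are known. The Euclidean ball of radius $\rho$ about $\bar z$ lies in every $\mathcal Z_\delta$, and the ball of radius $R$ about $\bar z$ contains $\mathcal S$.

A *value* is a pair $(i,y)$ with $y\in\Delta_i$. For a set $T$ of values, let $\mathbf 1_{T_i}$ be the counting measure on those that belong to source $i$. For a product distribution $Q$, put

$$Q^{T,\tau}=\bigotimes_i\,(Q_i+\tau\mathbf 1_{T_i}).$$

We do not renormalize this measure. Its mass is at most $e^{\tau|T|}$.

**Definition 3 (Stressed Violation).** Let

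$$V^{n,\tau}(z)=\max_{|T|\le n}P^{T,\tau}\{z\notin\mathcal Z_\delta\},$$

and define $\hat V^{n,\tau}(z)$ in the same way from $\hat P$.

### 4.1. Generalized Algorithm

- **INPUT:** $\epsilon,\beta,\alpha\in(0,1)$, $\eta\in(0,1/8]$, an integer $n\ge6\ln(15/\epsilon)$, $\tau\in(0,1/n]$, and $N$ observations.

1. Choose a maximal $\alpha\rho$-separated set $\mathcal N\subseteq\mathcal S$ containing $\bar z$.
2. (Detuning) Put $\mathcal G=(1-\alpha)\mathcal N+\alpha\bar z$.
3. Accept $z\in\mathcal G$ if $\hat V^{n,\tau}(z)<(1-\eta)\epsilon$. The point $\bar z$ is always accepted.

- **OUTPUT:** an accepted point $\hat z$ of least cost.

### 4.2. Theoretical Results

**Theorem 4.** *Let Assumptions 1 and 3 hold, and suppose that*

$$N\ge\frac{CL^2\Lambda}{\eta^2\tau}\left(\ln\frac{2DN}{\beta}+\frac dn\ln\frac{3R}{\alpha\rho}\right). \tag{8}$$

*Then, with probability at least $1-\beta$, we have $V(\hat z)\le\epsilon$ and*

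$$c^T\hat z\le\inf\{c^Tz:\ z\in\mathcal S,\ V^{2n,3\tau}(z)\le(1-2\eta)\epsilon\}+2\alpha R\|c\|_2. \tag{9}$$

For $n\ge d$, condition (8) is $N=\tilde O(1/\tau)$. The next theorem shows that the stressed violation is the right quantity, whatever its profile as a function of $(n,\tau)$.

**Theorem 5.** *Let $P$ be any product distribution on finite sets and $A$ any event. Put*

$$W(n,\tau)=\max_{|T|\le n}P^{T,\tau}(A),\qquad K=\lceil\log_2(1/\epsilon)\rceil,\qquad b=16K^2.$$

*Suppose that $n\tau\le1/2$ and $W(n,\tau)>5\epsilon$. Then there are a linear problem with at most $nb+1$ variables, satisfying Assumption 3, and a family of product distributions with the following properties.*

*(i) Each distribution admits a design $z^*$ of cost zero with $V^{n',\tau'}(z^*)\le e^{n'\tau'}W(n',b\tau')$ for all $n',\tau'$.*

*(ii) For every algorithm using $N\le1/(8K\tau)$ observations, there is a distribution in the family under which, with probability at least $1/2$, its output has cost at least $1/2$ or violation above $\epsilon$.*

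Thus every profile is realized, up to these factors, in a problem that requires about $1/\tau$ observations. This does not assert that every individual problem is equally hard.

### 4.3. Discussion

**How $d$ and $\epsilon$ combine.** Let $V(z\mid j)$ be the violation probability when the value $j$ is imposed. To first order in $\tau$, the stress adds $\tau$ times the sum of the $n$ largest numbers $V(z\mid j)$. At this order, Theorem 4 asks for a sample size of about

$$d+\frac1\epsilon\sum_{d\text{ largest}}V(z\mid j).$$

This is $d/\epsilon$ when $d$ values can each cause failure alone. It is $d+r/\epsilon$ when only $r$ can and the others leave the violation at order $\epsilon$. Definition 3 also accounts for all interactions of higher order.

**Sources without very rare values.** If every value has probability at least $p>\tau$, we show in §6.4 that

$$V^{n,\tau}(z)\le e^{2n\tau}V(z)^{1-\tau/p}. \tag{10}$$

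Take $n=d+\lceil6\ln(15/\epsilon)\rceil$ and $\tau=c_0\eta\min\{1/n,\,p/L\}$. Then $\tilde O(d+1/p)$ observations suffice to compete in (9) with every design having $V(z)\le(1-4\eta)\epsilon$. This holds for arbitrary convex constraints, and the dependence on $1/\epsilon$ is polylogarithmic.

The generalized algorithm uses exhaustive search. Theorem 4 is a statement about data requirements only.

## 5. An Example

Consider a variant of the weighted distribution problem used by Carè et al. (2014). A firm assigns time $x_{jt}$ on $J_1$ machines to $J_2$ products, within given time budgets, so that $d=J_1J_2$. The independent sources are:

- the availability $\varphi_j\in[0,1]$ of each machine;
- the orders of $J_3$ key accounts, with arbitrary distributions on $[0,\infty)$;
- the orders of any number of small customers, each in $[0,1]$.

Each order concerns one fixed product. Let $O_t=\sum_jp_{jt}\varphi_jx_{jt}$ be the output of product $t$, and let $Y_t$ be its total demand. With nonnegative coefficients, the net cost is

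$$f=\sum_{j,t}c_{jt}x_{jt}+\sum_t\big(\tilde c_t\,[O_t-Y_t]_+-u_t\min\{O_t,Y_t\}\big).$$

This cost is convex and uniformly Lipschitz in $x$, and it is convex in each source. Assumption 2 holds with $a=\max_t(\tilde c_t+u_t)$, $r=J_1+J_3$ and $s=2$. Theorem 2 therefore needs

$$\tilde O\Big(J_1J_2+\frac{J_1+J_3}{\epsilon}\Big)$$

observations, whereas (3) calls for order $J_1J_2/\epsilon$.

For $\epsilon=10^{-4}$, $\eta=0.1$, $k=12$ and $\zeta=a$, the cost is at most $l^*(0.6\epsilon)+26a$. The loss is at most the effect of 26 small orders, however large the firm is. The constants in (4) have not been optimized, and no numerical saving is claimed for a specific problem size.

## 6. Proofs

### 6.1. Three Lemmas

For $u\ge0$, write $\operatorname{Ent}_Q(u)=Q(u\ln u)-Q(u)\ln Q(u)$.

**Lemma 1.** *Let $Q$ be a product distribution, let $0\le h\le\bar h$, and suppose that $w=Q(h)\le2B$, where $0<B\le\bar h$. Put $u_i(y)=\int h(\delta^{i\to y})\,dQ$ and $E_i=\operatorname{Ent}_{Q_i}(u_i)$. For $M\ge2eB$, split $u_i=g_i+v_i$, where $g_i=\min\{u_i,M\}$. Then*

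$$\sum_iE_i\le2B\ln(e\bar h/B),\qquad \operatorname{Var}_{Q_i}(g_i)\le2ME_i,\qquad Q_i(v_i)\le E_i .$$

*Proof.* The case $w=0$ is trivial. Otherwise let $dQ'=(h/w)\,dQ$. Its marginals satisfy $E_i=w\,\mathrm{KL}(Q_i'\|Q_i)$, and

$$\sum_i\mathrm{KL}(Q'_i\|Q_i)=\mathrm{KL}(Q'\|Q)-\mathrm{KL}\Big(Q'\,\Big\|\bigotimes_iQ_i'\Big)\le\ln(\bar h/w).$$

Since $w\ln(\bar h/w)\le2B\ln(\bar h/B)+B$, the first claim follows.

Let $\psi(u)=u\ln(u/w)-u+w\ge0$, so that $E_i=Q_i(\psi(u_i))$. We have $\psi(w)=\psi'(w)=0$, $\psi''\ge1/M$ on $(0,M]$, and $\psi'\ge1$ on $[M,\infty)$. Hence $\psi(u_i)\ge(g_i-w)^2/(2M)$ and $\psi(u_i)\ge v_i$. Integration gives the other two claims. □

**Lemma 2.** *Let Assumption 1 hold and $N\ge2$. Examine the columns one at a time, without repetition. At each step, let the index $i$ and a function $g_i:\Delta_i\to[0,M]$ be determined by the columns already examined. Let either $\mu_i=P_i$ for all $i$, or $\mu_i=\hat P_i$ for all $i$. For $0<\xi\le6\Sigma/M$,*

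$$\Pr\Big\{\Big|\sum(\hat P_i-P_i)(g_i)\Big|>\xi,\ \ \sum\operatorname{Var}_{\mu_i}(g_i)\le\Sigma\Big\}\le2e^{-N\xi^2/(48\Sigma)}.$$

*Proof.* Condition on the past. Put $X=(\hat P_i-P_i)(g_i)$, $S=\operatorname{Var}_{P_i}(g_i)$ and $\hat S=\operatorname{Var}_{\hat P_i}(g_i)$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives

$$\mathbb Ee^{\phi X}\le e^{\phi^2S/N}\qquad(|\phi|\le N/M).$$

Split the observations in column $i$ into $\lfloor N/2\rfloor\ge N/3$ disjoint pairs. For each pair take half the squared difference of its two $g_i$-values. These variables are independent, lie in $[0,M^2/2]$, have mean $S$, and sum to at most $N\hat S$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb Ee^{-\chi N\hat S}\le e^{-\chi NS/6}\qquad(0\le\chi\le2/M^2).$$

Take $\chi=24\phi^2/N^2$. For $|\phi|\le N/(4M)$, the Cauchy–Schwarz inequality gives

$$\mathbb E\exp\big(\phi X-12\phi^2\operatorname{Var}_{\mu_i}(g_i)/N\big)\le1$$

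when $\mu_i=\hat P_i$. When $\mu_i=P_i$, this follows directly from the first bound. The product of these factors over the steps is a supermartingale. Apply Markov's inequality with $\phi=\pm N\xi/(24\Sigma)$. □

For a nonnegative function on a subset of $\mathbb R$, define its *upward variation* by

$$\|v\|_\uparrow=\sup_{y_1<\dots<y_J}\Big\{v(y_1)+\sum_{j\ge2}[v(y_j)-v(y_{j-1})]_+\Big\}.$$

This functional is sublinear, and it does not increase when $v$ is replaced by $[v-M]_+$ with $M\ge0$. On a finite set it equals the integral over $t>0$ of the number of intervals forming $\{v>t\}$. In particular, $\|v\|_\uparrow\le s\sup v$ if every such set has at most $s$ intervals.

**Lemma 3.** *Put $\kappa=\ln(4mN^2/\beta)$. There is an event $\mathcal E$ of probability at least $1-\beta/2$ on which*

$$|(\hat P_i-P_i)(v)|\le\theta P_i(v)+\frac{6\kappa}{\theta N}\|v\|_\uparrow \tag{11}$$

*for every real-valued source $i$, every $\theta\in(0,1]$, and every $v\ge0$ of finite upward variation.*

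*Proof.* First let $v$ be the indicator of an interval. By the quantile transformation, we may assume that the source is uniform on $[0,1]$. There are at most $N^2$ intervals with endpoints in $\{0,1/N,\dots,1\}$. By Bernstein's inequality, outside an event of probability $2mN^2e^{-\kappa}=\beta/2$, each such interval of length $p$ has empirical error at most

$$\sqrt{2p\kappa/N}+\frac{2\kappa}{3N}\le\theta p+\frac{7\kappa}{6\theta N}.$$

Approximating an arbitrary interval from inside and outside adds at most $4/N$. This proves (11) for intervals.

Integration over level sets extends (11) to step functions. Finally, a function of finite variation is a difference of two bounded monotone functions. It is therefore a uniform limit of step functions obtained by sampling it once on each piece of a partition into intervals. Sampling does not increase the upward variation, so (11) passes to the limit. □

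The event $\mathcal E$ does not depend on the decision.

### 6.2. Proof of Theorems 1 and 2

**A staircase function.** Put $\lambda=2(\eta\epsilon)^{-1/(k+1)}$ and $t=\eta/4$. Fix $(x,l)$. Let $j(\delta)$ be the least $j\in\{0,\dots,k\}$ with $f(x,\delta)+ja>l$, and let $j(\delta)=k+1$ if there is none. The function $h(\delta)=\lambda^{-j(\delta)}$ satisfies

$$\mathbb 1\{f>l\}\le h\le\mathbb 1\{f>l-ka\}+\eta\epsilon/2. \tag{12}$$

Raising $f$ by at most $a$ lowers $j(\delta)$ by at most one. Hence

$$\sup_yh(\delta^{i\to y})\le\lambda h(\delta)+\mathbb 1\{i\text{ is critical at }(x,\delta)\}. \tag{13}$$

Let $B=\max\{\epsilon,P(h)\}$. We claim that

$$\Pr\big(\mathcal E\cap\{|\hat P(h)-P(h)|>tB\}\big)\le2\exp\Big(-\frac{c_0Nt^2}{\lambda L\Lambda}\Big). \tag{14}$$

**Replacing the marginals.** Start from $Q=P$ and replace one factor $P_i$ at a time by $\hat P_i$. Stop as soon as $|Q(h)-P(h)|>tB$. Before each step, $w=Q(h)\le2B$, so Lemma 1 applies with $\bar h=1$ and $M=4\lambda B$. Replacing factor $i$ changes $Q(h)$ by exactly

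$$(\hat P_i-P_i)(g_i)+(\hat P_i-P_i)(v_i).$$

Let $\pi_i$ be the $Q$-probability that source $i$ is critical. Then $\sum_i\pi_i\le r$ and $\sum_iE_i\le2BL$.

By (13), $u_i\le\lambda w+\pi_i$. If $v_i$ is not identically zero, it follows that $\pi_i>M/2\ge\lambda w$. Source $i$ then has the $s$-interval property. Sublinearity and (13) give

$$\|v_i\|_\uparrow\le\|u_i\|_\uparrow\le s(\lambda w+\pi_i)\le2s\pi_i .$$

**The order of replacement.** When $J$ factors remain, choose one with

$$E_i\le4BL/J\qquad\text{and}\qquad\pi_i\le2r/J.$$

Fewer than $J/2$ indices fail each inequality, so such a factor exists. The choice depends only on columns already used. Summing over the steps taken gives

$$\sum E_i\le4BL\Lambda,\qquad\sum\pi_i\le2r\Lambda .$$

**The two parts.** On $\mathcal E$, apply (11) with $\theta=t/(16L\Lambda)$. Together with Lemma 1, this gives

$$\sum|(\hat P_i-P_i)(v_i)|\le\frac{tB}4+\frac{384\,\kappa\,rs\,L\Lambda^2}{tN}\le\frac{tB}2 .$$

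The last inequality uses the second term of (4) and $B\ge\epsilon$.

The process can therefore stop on $\mathcal E$ only if $|\sum(\hat P_i-P_i)(g_i)|>tB/2$. The variances of the $g_i$ sum to at most $8MBL\Lambda$. Lemma 2 now proves (14).

**From probabilities to quantiles.** Choose a $\zeta/3$-net of $\mathcal X$ with at most $(1+6R/\zeta)^d$ points. At each net point apply (14) to the two levels

$$l^+=q_{(1-\eta)\epsilon}(x)+ka,\qquad l^-=q_{(1+\eta)\epsilon}(x)-\zeta/3.$$

By the first term of (4), with probability at least $1-\beta$ none of these deviations occurs.

At $l^+$, (12) gives $P(h)\le(1-\eta/2)\epsilon$. Thus $\hat P(h)\le\epsilon$, and $\hat q_\epsilon(x)\le l^+$.

At $l^-$, we have $P(h)>(1+\eta)\epsilon$, so $\hat P(h)>(1+\eta/2)\epsilon$. By (12), $\hat P\{f>l^--ka\}>\epsilon$, and $\hat q_\epsilon(x)>l^--ka$.

All the quantiles are 1-Lipschitz in $x$. Passing from the net to $\mathcal X$ costs $2\zeta/3$, which proves (5). □

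**Proof of Theorem 2.** Condition on $x_1$. A new cost is at least $q_\epsilon(x_1)$ with probability at least $\epsilon$. If $l_2<q_\epsilon(x_1)$, at most $(1-\eta)\epsilon N_2$ of the new costs are that large. By Chernoff's bound, this has probability at most $e^{-\eta^2\epsilon N_2/2}\le\beta$. This proves feasibility.

Likewise, Bernstein's inequality gives $l_2\le q_{(1-2\eta)\epsilon}(x_1)$ except with probability $\beta$. Since $(1+\eta)\epsilon'\le(1-2\eta)\epsilon$, inequality (5) at level $\epsilon'$ yields

$$l_2\le\hat q_{\epsilon'}(x_1)+\Gamma\le l_1+\Gamma.$$

For exact design, $l_1=\min_x\hat q_{\epsilon'}(x)$. By (5), this is at most $l^*((1-4\eta)\epsilon)+\Gamma$. Finally, $\mathbb E\hat P(A)=P(A)$ for every event $A$. A robust optimizer is therefore almost surely feasible in step 2, and $l_1\le l^*(0)$. □

### 6.3. A Transfer Property

In this subsection Assumption 1 holds and the sources are finite. Regard each $\Delta_i$ as a subset of $\mathbb R$.

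**Property 1.** *Let $(\mu,\nu)$ be either $(P,\hat P)$ or $(\hat P,P)$. Fix $h:\Delta\to[0,1]$ and $B_0,t\in(0,1]$, and put $L_0=\ln(e/B_0)$. Suppose that*

$$n\ge6L_0,\qquad n\tau\le1,\qquad N\ge\frac{96L_0\Lambda\kappa}{t\tau}.$$

*On $\mathcal E$, except for an event of probability at most*

$$(D+1)^{4n}\exp\Big(-\frac{c_0Nn\tau t^2}{L_0^2\Lambda}\Big),$$

*the inequality $\mu(h)\ge B_0$ implies that $\nu^{T,\tau}(h)\ge(1-t)B_0$ for some $T$ with $|T|\le n$.*

*Proof.* Put

$$n_1=\Big\lfloor\frac n{6L_0}\Big\rfloor,\qquad\lambda=\frac2{\tau n_1},\qquad U=8L_0\Lambda,\qquad\theta=\frac t{2U}.$$

Then $12\le\lambda\le24L_0/(n\tau)$. Apply (11) to singletons. For either choice of $(\mu,\nu)$, we obtain on $\mathcal E$

$$\mu_i(y)-\nu_i(y)\le\theta\mu_i(y)+\tau. \tag{15}$$

When $\mu=\hat P$, only the case $\hat P_i(y)>P_i(y)$ needs checking, and there $\theta P_i(y)\le\theta\hat P_i(y)$.

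**The sweep.** Suppose that $\mu(h)\ge B_0$. Draw a uniformly random order of the sources, independently of the data. Start from $\mu$ and, in this order, replace $\mu_i$ by $\nu_i+\tau\mathbf 1_{T_i}$, with $T_i$ chosen as follows.

Let $w$ be the current integral of $h$, and let $u_i(y)$ be that integral with source $i$ fixed at $y$. The current *scale* $B$ is the largest number $2^jB_0$ not exceeding the maximum of $w$ so far. Thus $w<2B$. Put $M=\lambda B$, and split $u_i=g_i+v_i$ as in Lemma 1.

If fewer than $n_1$ values satisfy $u_i(y)>M$, let $T_i$ consist of all of them. Otherwise take the first $n_1$. In the second case the new integral is at least $\tau n_1M=2B$, so the scale increases.

Abort the sweep if the total number of selected values exceeds $n$. Call a maximal run of steps performed at the same scale an *epoch*. Before an abort, $w\le e^{n\tau}\le e$, so there are at most $1+\log_2(e/B_0)\le3L_0$ epochs.

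**The entropies are small for half of the orders.** Integrate $h$ over the sources already replaced. The resulting function is at most $e$, and the remaining factors are probability measures. Lemma 1 shows that their entropies sum to at most $4BL_0$.

Given the data and the previous steps, the next source is uniform among those remaining. The expected sum of $E_i/B$ over all steps is therefore at most $4L_0\Lambda$. For every fixed data set, with probability at least $1/2$ over the order,

$$\sum_{\text{steps}}E_i/B\le U. \tag{16}$$

**The moderate parts are small.** Now fix the order, a set $T$ with $|T|\le n$, a scale $B$, and a range of consecutive steps. Define the functions $g_i$ in that range using this fixed $T$ and $B$, and put $g_i=0$ outside it.

If $\mu=P$, each $g_i$ depends only on earlier columns. If $\mu=\hat P$, it depends only on later columns. Lemma 2 thus applies, in the forward or the reverse order respectively. The event

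$$\sum(\mu_i-\nu_i)(g_i)>tB/2,\qquad\sum\operatorname{Var}_{\mu_i}(g_i)\le2MBU \tag{17}$$

has probability at most $2\exp(-Nt^2/(384\lambda U))$. There are at most $3L_0m^2(D+1)^n$ choices of $T$, $B$ and the range. This union bound is what allows the sweep to choose $T$ and $B$ from the data.

**The sweep succeeds.** Suppose that $\mathcal E$ and (16) hold and that none of the events (17) occurs. At a step that does not increase the scale, $T_i$ is the support of $v_i$. By (15) and Lemma 1,

$$(\mu_i-\nu_i)(v_i)\le\theta E_i+\tau\sum_{y\in T_i}v_i(y).$$

The new integral is $\nu_i(u_i)+\tau\sum_{y\in T_i}u_i(y)$, and $u_i=M+v_i$ on $T_i$. Hence

$$w_{\rm new}\ge w-(\mu_i-\nu_i)(g_i)-\theta E_i+\tau M|T_i|.$$

An epoch starts with $w\ge B$. Sum the last inequality over any initial steps of the epoch that do not increase the scale. By (16) and Lemma 1, the variance condition in (17) holds, so the moderate parts total at most $tB/2$. The entropy terms also total at most $tB/2$. If these steps select $J$ values, then

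$$2B>w\ge(1-t)B+2BJ/n_1. \tag{18}$$

In particular, $J<n_1$. Each epoch therefore selects fewer than $2n_1$ values, its last step included. The total is at most $6L_0n_1\le n$, so the sweep is never aborted.

The final integral is $\nu^{T,\tau}(h)$. It is at least $(1-t)B_0$, either by (18) or because the last step increased the scale.

Consequently, for every data set in $\mathcal E$ on which the conclusion fails, some event (17) occurs for at least half of the orders. The probability of such data sets is at most

$$12L_0m^2(D+1)^n\exp\big(-Nt^2/(384\lambda U)\big).$$

Each of $4$, $3L_0$ and $m^2$ is at most $(D+1)^n$. The bound on $\lambda$ completes the proof. □

### 6.4. Proof of Theorem 4 and of (10)

Write $A_z=\{\delta:z\notin\mathcal Z_\delta\}$. We apply Property 1 with $t=\eta$ in two ways.

**Infeasible points are rejected.** For $z\in\mathcal G$, take $\mu=P$, $h=\mathbb 1_{A_z}$ and $B_0=\epsilon$. If $V(z)\ge\epsilon$, the property gives $\hat V^{n,\tau}(z)\ge(1-\eta)\epsilon$.

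**Points that withstand the stress are accepted.** For $z\in\mathcal G$ and $|T'|\le n$, let $h'(\delta)=Q_\delta^{T',\tau}(A_z)$, where $Q_\delta$ is the point mass at $\delta$. Then $h'\le e$ and $\hat P(h')=\hat P^{T',\tau}(A_z)$. Take $\mu=\hat P$, $h=h'/e$ and $B_0=(1-\eta)\epsilon/e$.

If $z$ is rejected because of $T'$, the property provides $T$ with $P^{T,\tau}(h')\ge(1-\eta)^2\epsilon$. The left-hand side is the measure of $A_z$ under the product with factors

$$P_i+\tau\mathbf 1_{T_i}+(1+\tau|T_i|)\,\tau\mathbf 1_{T'_i}\ \le\ P_i+3\tau\mathbf 1_{T_i\cup T_i'}.$$

Hence $V^{2n,3\tau}(z)>(1-2\eta)\epsilon$.

There are at most $2|\mathcal G|(D+1)^n$ applications, each with $L_0\le\ln(15/\epsilon)$, and $|\mathcal G|\le(3R/(\alpha\rho))^d$. By (8) and Lemma 3, all of them are valid with probability at least $1-\beta$.

**Passing to the grid.** Given $z\in\mathcal S$, choose $z'\in\mathcal N$ within distance $\alpha\rho$. Then

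$$z''=(1-\alpha)z'+\alpha\bar z=(1-\alpha)z+\alpha\Big(\bar z+\frac{1-\alpha}\alpha(z'-z)\Big)$$

belongs to $\mathcal G$. The point in large parentheses lies in every $\mathcal Z_\delta$, so $A_{z''}\subseteq A_z$. Also $\|z''-z\|_2\le2\alpha R$. This proves (9). □

**Proof of (10).** The density of $P^{T,\tau}$ with respect to $P$ is at most $e^Y$, where

$$Y=\sum_i\tau\,\mathbb 1\{\delta_i\in T_i\}/P_i(\delta_i).$$

The summands are independent and lie in $[0,\chi]$, where $\chi=\tau/p$. Also $\mathbb EY\le n\tau$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{Y/\chi}\le e^{2n\tau/\chi}$. Hölder's inequality with exponents $1/\chi$ and $1/(1-\chi)$ gives (10). □

### 6.5. Proof of Theorems 3 and 5

All the constructions use one device. Each index $j$ has a hidden label $\omega_j$, drawn independently and uniformly from $\{1,\dots,b\}$. The decision contains a probability vector $x_j\in\mathbb R^b$ for each index. A source that owns a set of indices shows $(j,\omega_j)$ with probability $p$ for each of them, and shows a null symbol otherwise. The *loss* of a symbol $(j,y)$ is $1-x_{j,y}$, and the loss of the null symbol is zero. Knowing $\omega$, one can achieve zero loss almost surely.

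Call $j$ *missed* if the output has $x_{j,\omega_j}\le1/(2K)$, where $K\ge1$ is an integer. Given that $j$ is never observed, $\omega_j$ is uniform and independent of the output. At most $2K-1$ coordinates of $x_j$ exceed $1/(2K)$. Therefore

$$\Pr\{j\text{ is not missed}\}\le Np+(2K-1)/b. \tag{19}$$

We bound failure probabilities on average over $\omega$. Some fixed $\omega$ then attains each bound.

**Theorem 3(a).** Take $K=k+1$ and $b=16K^2$. Use $K$ sources, each owning its own $J=\lfloor d/(Kb)\rfloor$ indices, with $p=2\epsilon^{1/K}/J$. Let $f$ be $a$ times the sum of their losses. No source is critical.

The bound on $N$ gives $Np\le1/(8K)$, so (19) is at most $1/(4K)$. By Markov's inequality and a union bound, with probability at least $1/2$ every source has more than half of its indices missed. In that case all the sources show a missed index with probability greater than $(pJ/2)^K=\epsilon$. On this event, $f\ge(K-\frac12)a=G$.

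**Theorem 3(b)–(d).** Take $K=1$, $b=2$, a total of $J$ indices, and $p=16\epsilon/J$. Here $J=\min\{\lfloor d/2\rfloor,rs\}$ in (b), and $J=\lfloor d/2\rfloor$ in (c) and (d). The bounds on $N$ give $Np\le1/4$. By (19), the expected fraction of missed indices is at least $1/4$. With probability at least $1/8$, therefore, at least $J/8$ indices are missed. Assume this happens.

For (b), distribute the indices among $r$ sources, at most $s$ each, and let $f$ be $2G$ times the largest loss. Order each alphabet with the null symbol first. A superlevel set is then the whole alphabet or a subset of at most $2s$ other points, so it has at most $s$ intervals. Moreover, $P\{f\ge G\}\ge1-e^{-2\epsilon}>\epsilon$.

For (c), let one source own all the indices, and take $m=\lceil2G/a\rceil$ identical copies of it. Let $f$ be $2G$ times the average loss. No source is critical, and $P\{f\ge G\}\ge2\epsilon$.

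For (d), let the sources be uniform on $[0,1]$. Let $X$ be the distribution function of their sum, evaluated at that sum. Then $X$ is uniform on $[0,1]$. The density of the sum is at most $C/\sqrt m$, so one source changes $X$ by at most $C/\sqrt m$. Let $\chi_j$ be the trapezoidal function supported on $[(j-1)p,jp]$ and equal to one on its middle three quarters. Put

$$f=2G\sum_j\chi_j(X)(1-x_{j,\omega_j}).$$

For $m\ge(16CG/(pa))^2$, no source is critical. The observed functions depend on $\omega_j$ only if some observed $X$ falls in the $j$th interval, so (19) still holds. Finally, $P\{f\ge G\}\ge\frac34\cdot2\epsilon>\epsilon$.

In all four cases $f$ is $2G$-Lipschitz in the maximum norm of $x$, so $R\le2G$. □

**Theorem 5.** Let $T$ attain $W(n,\tau)$. Keep the original sources. For each $j\in T$, add an independent source that owns the single index $j$, with $p=\tau$. Its alphabet consists of the null symbol and all $b$ labels.

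Let $F\subseteq T$ be the set of indices shown, with labels $y_j$. Call $F$ *consistent* if it has at most one value for each original source. In that case, let $\delta^F$ be the original outcome overwritten by these values. Minimize $l\in[0,2]$ under the constraint

$$l+\sum_{j\in F}x_{j,y_j}\ge1\qquad\text{if $F$ is consistent and }\delta^F\in A,$$

with no constraint otherwise. Assumption 3 holds at any point of the domain with $l=2$.

For (i), let $z^*$ have $l=0$ and $x_{j,\omega_j}=1$ for all $j$. It violates the constraint only if $\delta^F\in A$ and every label shown is wrong. Under a stress $(T',\tau')$ with $|T'|\le n'$, the wrong labels of $j$ have total mass at most $(b-1)\tau'$. They have no mass unless $T'$ contains one of them.

Let $T''$ consist of the original values in $T'$, together with the indices $j$ that have a wrong label in $T'$. Then $|T''|\le n'$. Expand the stressed violation over $F$. The masses of the null symbols and of the overwritten sources multiply to at most $e^{n'\tau'}$. The remaining sum is at most $P^{T'',b\tau'}(A)$. This proves (i).

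For (ii), expand

$$W(n,\tau)=\sum_{F\text{ consistent}}\tau^{|F|}P\{\delta^F\in A\}.$$

The terms with $|F|>K$ total at most $\sum_{j>K}(n\tau)^j\le\epsilon$, so the others total more than $4\epsilon$. By (19), a set with $|F|\le K$ contains an index that is not missed with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$ the entirely missed sets with $|F|\le K$ contribute more than $2\epsilon$.

Each such $F$ is exactly the set shown with probability at least $\tau^{|F|}(1-\tau)^n\ge\tau^{|F|}/2$, and it satisfies $\sum_{j\in F}x_{j,\omega_j}\le1/2$. An output with $l<1/2$ therefore has violation greater than $\epsilon$. □
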